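# The Effective Sample Size of Truncated Data, and an Empirical Distribution for Arbitrarily Many Bounded Selection Rules

Claude

*Autonomous unpublished manuscript*

Suppose that each of $n$ independent observations comes from an unknown distribution $F$ through its own known, bounded weight function. How well can $F$ be estimated? For truncated data, where each observation is confined to a known set, we find the minimax answer. Let $N$ be the largest integer such that every two points of the sample space lie together in at least $N$ of the $n$ sets. The minimax mean squared error for $F(A)$, over all $F$ and $A$, is $(1+o(1))/(4N)$ as $N\to\infty$, uniformly in $n$, the sets and the sample space. The nonparametric maximum likelihood estimator, in contrast, can be inconsistent as $N\to\infty$.

Our estimator is a one-pass recursion. Its basic form has no tuning constants and has mean squared uniform error $O(d/N)$ on classes of VC dimension $d$. For arbitrary weights in $[0,1]$, and at every sample size, it estimates every square-integrable mean within a factor $25/\alpha^2$ of the information bound, where $\alpha$ is the smallest selection probability. Some dependence on $\alpha$ is unavoidable. A two-stage form is asymptotically efficient when $\alpha$ has a known positive lower bound and the information diverges uniformly over directions. No constant depends on the number of distinct weight functions.

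*Key words and phrases.* Selection bias, truncation, minimax risk, effective sample size, information bound.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent elements of a standard Borel space $\Omega$, with distributions

$$dF_i=W_i^{-1}w_i\,dF,\qquad W_i=\int w_i\,dF>0. \tag{1.1}$$

The weight functions $w_i$ are known and $F$ is unknown. We assume throughout that the weights are bounded, and we scale them so that $0\le w_i\le1$. Then $W_i$ is the probability that the $i$th rule selects a random member of the population. We put $\alpha=\min_iW_i$. When every $w_i$ is the indicator of a set, the data are *truncated*.

Vardi (1985) asked when such data can be combined, and what should replace the empirical distribution. He characterized the existence and uniqueness of the nonparametric maximum likelihood estimator (NPMLE). Gill, Vardi and Wellner (1988) proved it asymptotically efficient when a fixed number of weight functions are each used many times. Often, however, each observation has a rule of its own (Turnbull, 1976; Efron and Petrosian, 1999).

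Consider, for instance, a large catalogue whose market shares are to be estimated. Each customer sees part of the catalogue and picks one item, with probability proportional to its share. No two customers need see the same part, and nothing is known about the shares. How many customers who saw the whole catalogue would be worth as much? We show that the worst-case answer is, to first order,

$$N=\inf_{x,z\in\Omega}\ \sum_{i=1}^nw_i(x)w_i(z), \tag{1.2}$$

the smallest number of times that two items were shown together. It is easy to see that the data can be worth no more than this. The substance of the result is that they are worth this much, however many items and customers there are and however unequal the shares.

We also want guarantees that adapt to the actual $F$. Write $F(g)=\int g\,dF$, let $\operatorname{Var}_i$ denote variance under $F_i$, and put

$$I(h)=\sum_i\operatorname{Var}_i(h),\qquad \sigma^2(g)=\sup_{h\in L^2(F)}\frac{\operatorname{Cov}_F(g,h)^2}{I(h)}, \tag{1.3}$$

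with $0/0=0$. Here $I(h)$ is the Fisher information in the direction $h$, so $\sigma^2(g)$ is the Cramér–Rao bound for $F(g)$. We show that one estimator comes within a factor $25/\alpha^2$ of this bound for all $n$, $F$ and $g\in L^2(F)$.

The earlier guarantees known to us need more structure. Woodroofe (1985) and de Uña-Álvarez and Van Keilegom (2021) give limit theorems for randomly drawn truncation intervals. Clémençon and Laforgue (2022) give finite-sample bounds for Vardi's method, with constants that depend on the number of samples and their overlap. Truncation to two-point sets is the Bradley–Terry model. There Chen (2023) and Yang and Ma (2026) bound the errors in the log masses on general comparison graphs, with logarithmic and dynamic-range factors.

The Markov chain behind our estimator is not new. It underlies spectral ranking (Negahban, Oh and Shah, 2017; Maystre and Grossglauser, 2015), and Fotakis, Kalavasis and Tzamos (2022) drive it with fresh comparisons to sample from a finite distribution. Our variance bound is modelled on Kipnis and Varadhan (1986), and the averaging of small steps on Polyak and Juditsky (1992). The new difficulty is that each rule supplies only one observation. The chain therefore uses up its own transitions, and $n$ may be far too large for a union bound.

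Section 2 defines the estimator and proves two basic lemmas. Section 3 compares it with the information bound and derives a criterion for consistency. Section 4 shows that (1.2) is the effective sample size of truncated data. Section 5 treats efficiency. Section 6 gives examples, including the failure of the NPMLE, and Section 7 contains remarks. Two longer proofs are in the appendices. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

## 2. The estimator

Give the observations independent uniform times $T=(T_1,\dots,T_n)$ in $(0,1)$, independent of the data. Fix $\varepsilon\in(0,1]$ and numbers $0\le c_i\le\varepsilon$, and put $a_i=c_iw_i$. Let $\mu_0$ be a random probability measure, independent of $T$ and of the $Y_i$ with $c_i>0$. The measure $\mu_t$ is constant between the times $T_i$, and

$$\mu_{T_i}=(1-a_i)\,\mu_{T_i-}+\mu_{T_i-}(a_i)\,\delta_{Y_i}. \tag{2.1}$$

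Thus each observation takes over a fraction $c_i$ of the mass that its rule would have selected. The estimate is $\int_0^1\mu_t\,dt$, and it can be computed in $O(n^2)$ operations.

We write $\tilde F_\varepsilon$ for the estimate with $\mu_0=\delta_{Y_1}$, $c_1=0$ and $c_i=\varepsilon$ for $i\ge2$. The *basic estimator* is $\tilde F=\tilde F_1$.

It helps to picture a *walk* $\xi_t$. It starts from $\mu_0$, and at time $T_i$ it *accepts* the index $i$ with probability $a_i(\xi_{T_i-})$, in which case it moves to $Y_i$. Then $\mu_t$ is the law of $\xi_t$ given $\mu_0$, the data and $T$. Given $T$ alone, the walk is a Markov chain with kernels

$$K_ih=h-A_ih,\qquad A_ih=a_i\{h-F_i(h)\}. \tag{2.2}$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$. Since $\langle h',A_ih\rangle=F(a_i)\operatorname{Cov}_i(h',h)$, the operator $A_i$ is self-adjoint, and

$$0\le A_i\le\varepsilon,\qquad FK_i=F,\qquad \|K_ih\|^2\le\|h\|^2-\langle h,A_ih\rangle. \tag{2.3}$$

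Let $K_{s,t}$ be the product of the $K_i$ with $s<T_i\le t$, earlier factors on the left. For $g\in L^2(F)$ put

$$\varphi_t=\int_t^1K_{t,s}\,g\,ds.$$

Then $\varphi_1=0$, $d\varphi_t/dt=-g$ between the $T_i$, and $\varphi_{T_i-}=K_i\varphi_{T_i}$. In all our applications $E\mu_0$ has a bounded density with respect to $F$, so the moments below are finite.

**LEMMA 1.** *For every $t$,*

$$\int_t^1\mu_s(g)\,ds=\mu_t(\varphi_t)+\sum_{T_i>t}\mu_{T_i-}(a_i)\{\varphi_{T_i}(Y_i)-F_i(\varphi_{T_i})\}. \tag{2.4}$$

*With $\nu_s=E(\mu_s\mid T)=\nu_0K_{0,s}$,*

$$E\Big[\Big(\int_t^1\mu_s(g)\,ds\Big)^2\,\Big|\,T\Big]\le\nu_t(\varphi_t^2)+\varepsilon\sum_{T_i>t}\nu_{T_i-}(a_i)\operatorname{Var}_i(\varphi_{T_i}). \tag{2.5}$$

PROOF. The process $\int_0^t\mu_s(g)ds+\mu_t(\varphi_t)$ is constant between the $T_i$. By (2.1) and (2.2), its jump at $T_i$ is the $i$th summand of (2.4). Given $T$, the functions $\varphi_t$ are nonrandom and the jumps are martingale differences. Now use $\mu(\varphi)^2\le\mu(\varphi^2)$ and $\mu(a_i)^2\le\varepsilon\mu(a_i)$. □

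The next lemma uses the randomness of the order. The terms $r$, $e_i$ and $\psi_1$ are needed only in Appendix B.

**LEMMA 2.** *Let $g=r+\sum_i(e_i+A_i^{1/2}f_i)$, with nonrandom $r,e_i,f_i\in L^2(F)$, $\sum\|f_i\|^2\le v$ and $\sum\|e_i\|^2=D^2$. Define $\psi_t$ backwards from a nonrandom $\psi_1$ by $d\psi_t/dt=-g$ between the $T_i$ and $\psi_{T_i-}=K_i\psi_{T_i}-e_i$. Put*

$$m_t=E\|\psi_t\|^2,\qquad M=\sup_tm_t,\qquad z_t=E\sum_{T_i>t}\langle\psi_{T_i},A_i\psi_{T_i}\rangle.$$

*Then, for every $t$,*

$$m_t+2z_t\le\|\psi_1\|^2+(D+\sqrt{\varepsilon z_t})^2+2\sqrt{vz_t}+\sqrt M\,\big(2\|r\|+\pi D+\pi\sqrt{\varepsilon v}\big). \tag{2.6}$$

PROOF. The $K_i$ are contractions, so $M<\infty$. Following the squared norm backwards gives

$$\|\psi_t\|^2=\|\psi_1\|^2+2\int_t^1\langle g,\psi_s\rangle ds+\sum_{T_i>t}\big\{\|A_i\psi_{T_i}+e_i\|^2-2\langle A_i\psi_{T_i}+e_i,\psi_{T_i}\rangle\big\}. \tag{2.7}$$

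Put $g_i=e_i+A_i^{1/2}f_i$, and let $\psi^{(i)}$ be the process with the $i$th jump omitted. It is independent of $T_i$, and $\psi_s=\psi_s^{(i)}$ for $s\ge T_i$. Hence

$$E\,1\{T_i>t\}\langle g_i,\psi_{T_i}\rangle=\int_t^1E\langle g_i,\psi^{(i)}_s\rangle\,ds=\int_t^1E\,1\{T_i\le s\}\langle g_i,\psi_s\rangle\frac{ds}s.$$

Summing over $i$,

$$E\int_t^1\langle g,\psi_s\rangle ds=E\sum_{T_i>t}\langle g_i,\psi_{T_i}\rangle+\int_t^1E\langle r+r_s,\psi_s\rangle ds,$$

where $r_s=\sum_i(1-s^{-1}1\{T_i\le s\})g_i$. The coefficients in $r_s$ are independent and centered, so

$$E\|r_s\|^2\le\frac{1-s}s\,(D+\sqrt{\varepsilon v})^2.$$

Substitute into the expectation of (2.7). The terms $\langle e_i,\psi_{T_i}\rangle$ cancel. The Cauchy–Schwarz and Minkowski inequalities, with $\int_0^1\sqrt{(1-s)/s}\,ds=\pi/2$, give (2.6). □

Suppose that $r$, $\psi_1$ and the $e_i$ vanish, so that $\psi=\varphi$. Since $2\sqrt{vz}\le v+z$, (2.6) gives $M\le v+\pi\sqrt{\varepsilon vM}$. Hence $\sqrt M\le(1+\pi\sqrt\varepsilon)\sqrt v$, and

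$$m_t+(2-\varepsilon)z_t\le2\sqrt{vz_t}+(\pi\sqrt\varepsilon+\pi^2\varepsilon)v.$$

It follows that

$$m_t+z_t\le\big(1+\sqrt{1+\pi+\pi^2}\big)^2v\le23v, \tag{2.8}$$

$$z_t\le(1+C\sqrt\varepsilon)\,v\qquad\text{if }\varepsilon\le\tfrac12. \tag{2.9}$$

The required representation of $g$ comes from duality. If $\langle g,h\rangle^2\le v\sum_i\langle h,A_ih\rangle$ for all $h$, then the functional $(A_i^{1/2}h)_i\mapsto\langle g,h\rangle$ has norm at most $\sqrt v$. By the Riesz theorem,

$$g=\sum_iA_i^{1/2}f_i\qquad\text{with}\quad\sum_i\|f_i\|^2\le v. \tag{2.10}$$

## 3. Comparison with the information bound

Define

$$\tau^2(g)=\sup_{h\in L^2(F)}\frac{\operatorname{Cov}_F(g,h)^2}{\operatorname{Var}_F(h)+\sum_iW_i\operatorname{Var}_i(h)}.$$

This is the information bound obtained by discounting each observation by its selection probability and adding one unbiased observation. Clearly $\tau^2\le\sigma^2/\alpha$.

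**THEOREM 1.** *For all $n$, all weights $0\le w_i\le1$, all $F$ as in (1.1) and all $g\in L^2(F)$,*

$$E\{\tilde F(g)-F(g)\}^2\le\frac{25\,\tau^2(g)}{W_1}\le\frac{25\,\sigma^2(g)}{\alpha W_1}\le\frac{25\,\sigma^2(g)}{\alpha^2}. \tag{3.1}$$

PROOF. Take $F(g)=0$. Apply (2.10) to the identity operator together with the operators $A_ih=w_i\{h-F_i(h)\}$, $1\le i\le n$. This gives

$$g=f_0+A_1^{1/2}f_1+g',\qquad g'=\sum_{i\ge2}A_i^{1/2}f_i,\qquad\sum_{i\ge0}\|f_i\|^2\le\tau^2(g).$$

Since $\nu_0=F_1\le F/W_1$ and every $K_i$ preserves $F$, we have $\nu_t\le F/W_1$ for all $t$. Thus $E\tilde F(f)^2\le\|f\|^2/W_1$ for every $f$. For $g'$, (2.5) and (2.8) give

$$E\tilde F(g')^2\le\frac{m_0+z_0}{W_1}\le\frac{23}{W_1}\sum_{i\ge2}\|f_i\|^2.$$

Add the three root mean square errors and apply the Cauchy–Schwarz inequality, with $1+1+23=25$. □

When the selection probabilities are bounded below, this settles when the observations can be combined consistently.

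**COROLLARY.** *Let the weights, $F$ and $g$ all vary along a sequence, with $|g|\le1$ and $\alpha\ge\alpha_0>0$. If $\tau(g)\to0$, then $\tilde F(g)$ is consistent under $F$. Otherwise there are distributions $G$, with $F/2\le G\le3F/2$, such that no estimator of the mean of $g$ is consistent under both $F$ and $G$.*

PROOF. The first statement follows from (3.1). For the second, pass to a subsequence with $\tau(g)>b>0$. Choose a centered $h$ with $\operatorname{Cov}_F(g,h)\ge b$ and $\|h\|^2+\sum W_i\operatorname{Var}_i(h)=1$.

Let $h'$ be $h$ clipped at $\pm L$, where $L=4/b$, and then centered. Clipping does not increase variances, and $\operatorname{Cov}_F(g,h')\ge b-2/L=b/2$. For $dG=(1+h'/(4L))\,dF$ we get

$$G(g)-F(g)\ge\frac b{8L},\qquad\sum_i\chi^2(G_i,F_i)\le\frac{I(h)}{4L^2}\le\frac1{4L^2\alpha_0}.$$

The law of the data under $G$ is therefore contiguous to its law under $F$. An estimator that approaches $F(g)$ under $F$ also approaches $F(g)$ under $G$. □

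## 4. The effective sample size

We now seek bounds that hold for every $F$, so the $W_i$ may be arbitrarily small.

**THEOREM 2.** *Let $0\le w_i\le1$, and let $N$ be given by (1.2).*

(a) *If $N\ge2$, then for every $F$ and every countable class $\mathcal C$ of measurable sets of VC dimension $d\ge1$,*

$$E\sup_{A\in\mathcal C}|\tilde F(A)-F(A)|^2\le Cd/N.$$

(b) *If $N\ge2$ and $\varepsilon=N^{-1/3}$, then for every $F$ and every measurable $g:\Omega\to[0,1]$,*

$$\big[E\{\tilde F_\varepsilon(g)-F(g)\}^2\big]^{1/2}\le\sqrt{\operatorname{Var}_F(g)/N}+CN^{-2/3}\log N.$$

(c) *Suppose that each $w_i$ is the indicator of a nonempty set and that $\Omega$ has at least two points. There are two points such that, for every measurable $A$ containing exactly one of them, every estimator of $F(A)$ has maximum mean squared error at least $1/\{4(1+\sqrt N)^2\}$.*

*Consequently, for truncated data,*

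$$\inf_{F^*}\ \sup_{F,A}\ E\{F^*(A)-F(A)\}^2=\frac{1+O(N^{-1/6}\log N)}{4N}$$

*as $N\to\infty$, with an absolute implied constant. Along any sequence of truncation designs, this risk tends to zero if and only if $N\to\infty$.*

Taking $\mathcal C$ to be the lower orthants with rational corners, part (a) covers the Kolmogorov distance in Euclidean space.

The number $N$ enters the variance through the inequality

$$\sum_iW_i\operatorname{Var}_i(h)=\frac12\iint\sum_i\frac{w_i(x)w_i(z)}{W_i}\{h(x)-h(z)\}^2\,dF(x)\,dF(z)\ \ge\ N\operatorname{Var}_F(h). \tag{4.1}$$

This does not suffice, because the factor $1/W_1$ in Theorem 1 is unbounded. We need to know that the walk forgets *any* starting point before it has used up the observations that it needs. The following lemma is proved in Appendix A. Total variation distance is normalized to be at most one.

**LEMMA 3.** *Let $c_i=1$ for all $i$.*

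(a) *Start two walks at independent points with law $F$. Give them the same times and observations, and independent coins until they first accept the same index. For $t\le\frac12$, the probability that they have not done so by time $t$ is at most $2e^{-Nt/8}$.*

(b) *For every $x\in\Omega$ and $t\le1$,*

$$E\|\delta_xK_{0,t}-F\|_{TV}\le(Nt+4)e^{-Nt/16}.$$

PROOF OF THEOREM 2. The estimators use $Y_1$ only as a starting point. We therefore apply (4.1) and Lemma 3 to the indices $i\ge2$, for which (1.2) is at least $N-1\ge N/2$.

*Part* (a). The estimator $\tilde F$ is a conditional expectation of the occupation measure $\int_0^1\delta_{\xi_t}dt$. By Jensen's inequality it suffices to bound the risk of that measure. By Lemma 3(b), the walk can be coupled, given $T$, with a walk started from $F$ so that the two agree after time $N^{-1/2}$, except with overall probability $Ce^{-c\sqrt N}$. At a cost of $CN^{-1/2}$ in root mean square error, we may thus assume $\xi_0\sim F$.

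Let $m$ be a power of two with $N\le m<2N$. The occupation measure is an average over $s\in[0,1/m)$ of the empirical measures of the points

$$Z_j=\xi_{s+j/m},\qquad0\le j<m.$$

By convexity we may fix $s$. We approximate these points by variables of finite memory, in the spirit of Wu (2005).

Label a walk by the last index that it accepted, or by a private label if there is none. At each $T_i$ use one uniform variable for each label as the coin. Two walks then toss independently until they accept the same index, and move together afterwards.

For $b=1,2,4,\dots,m$ and $j\ge b$, start a new walk at time $s+(j-b)/m$ from an independent point with law $F$. Let $Z_j^b$ be its position at time $s+j/m$. For $j<b$ put $Z_j^b=Z_j$. Let the $Z_j^{1/2}$ be further independent points with law $F$. Given $T$, all these variables have law $F$, and $Z_j^m=Z_j$. Comparing each new walk with $\xi$ by Lemma 3(a) gives

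$$P(Z_j^b\ne Z_j^{b/2})\le Ce^{-cb}. \tag{4.2}$$

Write $\|\cdot\|_{\mathcal C}$ for the supremum over $\mathcal C$. We use the standard bound

$$E\Big\|\sum_{j\le k}\pm\,\delta_{x_j}\Big\|_{\mathcal C}^2\le Cdk,$$

valid for fixed points and independent random signs (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6).

Given $T$, the measures $\delta_{Z_j^b}-\delta_{Z_j^{b/2}}$ are centered. Those with $j$ in one residue class modulo $b$ are independent, since they use disjoint time intervals. Symmetrize their sum, omit its zero terms, and apply the standard bound and (4.2). The expected squared norm of the sum is at most $Cd(m/b)e^{-cb}$. Adding the $b$ residue classes,

$$\Big[E\Big\|\frac1m\sum_j\big(\delta_{Z_j^b}-\delta_{Z_j^{b/2}}\big)\Big\|_{\mathcal C}^2\Big]^{1/2}\le\big(Cdb\,e^{-cb}/m\big)^{1/2}.$$

These bounds sum over $b$ to at most $C\sqrt{d/m}$. The same bound holds for the error of the empirical measure of the independent points $Z_j^{1/2}$. This proves (a).

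*Part* (b). We may assume that $N$ is large. Center $g$, so that $|g|\le1$ and its oscillation is at most one.

A step with $c_i=\varepsilon$ is a step with $c_i=1$ carried out with probability $\varepsilon$. In an interval of length $t$, each index is thus carried out independently with probability $\varepsilon t$, in uniformly random order. Convexity and Lemma 3(b) give

$$E\|\delta_xK_{s,s+t}-F\|_{TV}\le Ce^{-c\varepsilon Nt}. \tag{4.3}$$

Choose $t=C\log N/(\varepsilon N)$ so that $E\|\nu_t-F\|_{TV}\le N^{-2}$. The interval $[0,t]$ contributes at most $t$ to the error.

The right side of (2.5) has the form $\nu_t(Q)$, where $Q(x)$ is its value when $\nu_t=\delta_x$. We claim that $0\le Q\le1$. Start a single walk from $x$ at time $t$. Given $T$, the martingale $\int_t^ug(\xi_s)ds+\varphi_u(\xi_u)$ starts at $\varphi_t(x)$ and ends in $[-1,1]$. Its jump at $T_i$ has conditional variance at least $a_i(\xi_{T_i-})\operatorname{Var}_i(\varphi_{T_i})$. Its final second moment is therefore at least $Q(x)$, which proves the claim. Hence

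$$E\nu_t(Q)\le EF(Q)+N^{-2}=m_t+\varepsilon z_t+N^{-2}.$$

By (4.1), the representation (2.10) holds with $v=\operatorname{Var}_F(g)/\{\varepsilon(N-1)\}$. So (2.9) gives

$$\varepsilon z_t\le(1+C\sqrt\varepsilon)\operatorname{Var}_F(g)/(N-1).$$

Also $|\varphi_t(x)|\le\int_t^1\|\delta_xK_{t,s}-F\|_{TV}\,ds$. By (4.3) and Minkowski's inequality, $\sqrt{m_t}\le C/(\varepsilon N)$. Altogether the root mean square error is at most

$$\sqrt{\operatorname{Var}_F(g)/N}+C\sqrt{\varepsilon/N}+C\log N/(\varepsilon N),$$

and $\varepsilon=N^{-1/3}$ gives (b).

*Part* (c). The sums in (1.2) are integers, and the infimum is attained at two distinct points $x,z$. Fix a distribution $G$ that charges all $n$ sets, and let

$$F=(1-\e)\{p\delta_x+(1-p)\delta_z\}+\e G,\qquad0<p<1,$$

where $\e>0$ is small. As this contamination tends to zero, the laws of the observations converge in total variation. For $N$ of them the limit is $p\delta_x+(1-p)\delta_z$. For the others it does not depend on $p$.

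We may clip the estimator to $[0,1]$, so the risks converge too. The maximum risk is thus at least the minimax risk for the parameter of $N$ Bernoulli trials. That risk equals $1/\{4(1+\sqrt N)^2\}$ (Hodges and Lehmann, 1950).

The final assertions follow from (b) and (c), since $\operatorname{Var}_F(1_A)\le\frac14$. □

## 5. Attaining the information bound

The basic estimator counts the $i$th observation in proportion to $W_i$. A pilot stage can undo this.

Suppose that $W_i\ge\alpha_0>0$ for all $i$, with $\alpha_0$ known. Fix an integer $k$ with $2\le k<n/2$. Independently assign each index $i>2k$ to one of $2k$ pilot groups, with probability $1/(2k^2)$ for each group, and otherwise to the main group. For $j\le2k$, run the walk with $c_i=1$ from $Y_j$ through the $j$th pilot group in random order, and let $Z_j$ be its end point. Put

$$\mu_0=\frac1k\sum_{j\le k}\delta_{Z_j},\qquad\hat W_i=\max\Big\{\alpha_0,\ \frac1k\sum_{j=k+1}^{2k}w_i(Z_j)\Big\}.$$

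Let $\bar F$ be the estimate from (2.1), with new times, with $c_i=\alpha_0/(k\hat W_i)$ on the main group, and with $c_i=0$ elsewhere.

Suppose also that, for some $\gamma>0$,

$$I(h)\ge\gamma\operatorname{Var}_F(h)\qquad\text{for all }h\in L^2(F). \tag{5.1}$$

Let $B_ih=W_i^{-1}w_i\{h-F_i(h)\}$, so that $\langle h,B_ih\rangle=\operatorname{Var}_i(h)$. For $g\in L^2(F)$, (5.1) provides a unique centered $u$ with $\sum_iB_iu=g-F(g)$. The efficient linear term

$$L(g)=\sum_i\{u(Y_i)-F_i(u)\}$$

has mean zero and variance $I(u)=\sigma^2(g)$.

**THEOREM 3.** *Assume $0\le w_i\le1$, $W_i\ge\alpha_0$ and (5.1). For every $g\in L^2(F)$ and $x>0$,*

$$P\big\{|\bar F(g)-F(g)-L(g)|>x\,\sigma(g)\big\}\le C(\alpha_0)\Big(\frac{k^2}{\sqrt\gamma}+\frac1{kx^2}\Big).$$

*In particular, if $\alpha_0$ is fixed, $k\to\infty$ and $k^4/\gamma\to0$, then $\bar F(g)-F(g)=L(g)+o_P(\sigma(g))$, uniformly in $g$, $F$ and the weights.*

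The proof is in Appendix B. The weight functions may all be different, no entropy condition is placed on them, and $\gamma$ may grow arbitrarily slowly compared with $n$.

## 6. Examples

**EXAMPLE 1** (*choice sets*). Let $\Omega$ be a finite projective plane, and take $N$ observations truncated to each line. Two distinct points lie on exactly one line, so (1.2) equals $N$. By Theorem 2, the minimax mean squared error for $F(A)$ is $(1+o(1))/(4N)$, uniformly in the order of the plane. The same holds for a round robin in which every two items are compared $N$ times. No assumption is made on the ratios of the masses.

The next two examples exploit incidental parameters, as in Neyman and Scott (1948). In both, $\Omega=\{x_1,\dots,x_k,z_1,\dots,z_k\}$ and $A=\{x_1,\dots,x_k\}$. The first $k^2$ observations are truncated to $A$, and one further observation is truncated to each pair $\{x_j,z_j\}$.

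**EXAMPLE 2** (*the information bound can be unattainable*). Let the $x_j$ have equal masses, and let $F\{z_j\}=r_jF\{x_j\}$ with $\frac13\le r_j\le3$. Then $W_1\ge\frac14$, $\alpha\ge1/(4k)$, and no point has mass above $3/k$. Put

$$S=\sum_j\{h(x_j)-F_1(h)\}^2,\qquad S'=\sum_j\{h(x_j)-h(z_j)\}^2.$$

Then $\operatorname{Var}_F(h)\le(3/k)(3S+2S')$ and $I(h)\ge S+3S'/16$. So (5.1) holds with $\gamma=k/32$, and $\sigma^2(1_A)\le8/k$.

Compare $r_j\equiv1$ with independent random $r_j$ equal to $\frac13$ or $3$ with equal probabilities. The data have the same law in the two cases. In the first $F(A)=\frac12$, and in the second $F(A)\to\frac38$. Every estimator therefore has maximum mean squared error at least $16^{-2}-o(1)$.

Meanwhile $\sigma^2(1_A)/(\alpha W_1)\le128$. Thus the middle bound in (3.1) has the right order on this family, and Theorem 3 fails without some restriction on the selection probabilities.

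**EXAMPLE 3** (*inconsistency of the NPMLE*). Let $F$ be uniform, and add $m$ untruncated observations, where $m\to\infty$ and $m/k\to0$. Then $N\ge m$, so $\tilde F(A)$ has mean squared error $O(1/m)$.

With probability tending to one, the following three events all occur:

- each $x_j$ appears at least $k/2+1$ times in the sample from $A$;
- at least $k/3$ of the pairs yield $z_j$;
- some untruncated observation lies in $A$.

Draw an arrow from one sample to another if the weight of the first is positive at an observation of the second. Each pair points to the sample from $A$, which points to the untruncated sample, which points to all the others. The graph is strongly connected, so the NPMLE $p$ exists and is unique (Vardi, 1985, Appendix A).

The likelihood equations say that each observed point $y$ has multiplicity $p(y)\sum_iw_i(y)/p(w_i)$. At $x_j$ they give $k/2+1\le2k^2p(x_j)/p(A)+1$, and so $p(x_j)\ge p(A)/(4k)$. Among the pairs that yielded $z_j$, one has $p(z_j)\le3/k$. The equation at this $z_j$ gives

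$$\frac{3m}k\ge m\,p(z_j)\ge\frac{p(x_j)}{p(x_j)+p(z_j)}\ge\frac{p(A)}{13}.$$

Hence $p(A)\to0$ in probability, although $F(A)=\frac12$.

## 7. Additional remarks

(i) *Randomization.* Replacing $\tilde F_\varepsilon$ by its conditional expectation given the data removes the random times and preserves Theorems 1 and 2. One may further condition on the pooled, unlabelled observations. These are sufficient, by the factorization behind Theorem 3 of Vardi (1985).

(ii) *Scope of $N$.* We have proved that $N$ is the effective sample size only for indicator weights. For other weights it is a guarantee that need not be sharp. It is also a worst case over $F$. If no set contains both ends of an interval $\Omega$, then $N=0$, yet a particular $F$ may be well determined by overlapping sets. Theorems 1 and 3 address that situation.

(iii) *Unbounded weights.* Draw $U_i$ uniformly from $(0,w_i(Y_i))$. Given the $U_i$, the observations are independent and truncated to the sets $\{w_i>U_i\}$. Our theorems then apply conditionally. The conditioning may lose information, and we claim no optimality for the resulting estimator.

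## Appendix A. Forgetting the starting point

PROOF OF LEMMA 3(a). Given $T$, let $p_t(x,z)$ be the subprobability density of the two positions, with respect to $F\otimes F$, on the event that no common index has been accepted. Each transition of this killed pair is dominated by $K_i\otimes K_i$. Hence $p_t\le1$. Put

$$q(t)=E\iint p_t\,dF\,dF,\qquad N_t(x,z)=\sum_{T_i>t}w_i(x)w_i(z).$$

Each remaining index arrives at rate $1/(1-t)$, and it kills the pair with probability $w_i(x)w_i(z)$. Thus

$$-q'(t)\ge E\iint p_tN_t\,dF\,dF.$$

For fixed $x,z$ and $t\le\frac12$, the variable $N_t(x,z)$ is a sum of independent terms in $[0,1]$ with mean at least $N/2$. Chernoff's inequality gives $P\{N_t(x,z)<N/4\}\le e^{-N/16}$. Since $p_t\le1$,

$$-q'(t)\ge\tfrac14N\{q(t)-e^{-N/16}\}.$$

Therefore $q(t)\le e^{-Nt/4}+e^{-N/16}\le2e^{-Nt/8}$. □

For part (b) the argument above fails, because a walk from an exceptional point might be drawn to places whose observations are already spent. We instead stop the walk at a random time at which its position has a bounded density. The marking used for this resembles the splitting of Nummelin (1978).

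PROOF OF LEMMA 3(b). Fix $t\le\frac12$; we prove the bound at time $2t$. For $s\le t$ put

$$\Delta(z,s)=\|\delta_zK_{s,s+t}-F\|_{TV}.$$

By part (a) and the coupling inequality,

$$\int E\Delta(z,0)\,dF(z)\le2e^{-Nt/8}. \tag{A.1}$$

*Step 1: a shift identity.* Let $S\le t$ be a stopping time for the filtration generated by all the data and coins and by the arrivals so far. Then, for each fixed $z$,

$$E\Delta(z,S)=E\Delta(z,0). \tag{A.2}$$

Indeed, given the past at $S$, the remaining times are independent and uniform on $(S,1]$. The ordered list of indices arriving in $(S,S+t]$ therefore has the same conditional law as the list for $(1-t,1]$. Unconditionally, the latter has the law of the list for $(0,t]$. This is an instance of predictable sampling (Kallenberg, 1988).

*Step 2: marking.* Run the walk from $x$. Put $\ell=Nt$ and

$$\Lambda_s(z)=\sum_{i\text{ accepted},\ T_i\le s}w_i(z).$$

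When the walk accepts $i$ and lands at $Y_i$, mark the step with probability $W_i\,1\{\Lambda_{T_i-}(Y_i)<\ell\}$. Let $\rho$ be the time of the first mark. The marks are only a device of the proof.

The decision to accept $i$ does not involve $Y_i$, and $W_i\,dF_i=w_i\,dF$. Bounding the first mark by the sum over all marks gives

$$E[\Delta(\xi_\rho,\rho);\rho\le t]\le\int E\sum_{i\text{ accepted},\ T_i\le t}w_i(z)\,1\{\Lambda_{T_i-}(z)<\ell\}\,\Delta(z,T_i)\,dF(z).$$

Fix $z$, and let $S_y=t\wedge\inf\{s:\Lambda_s(z)>y\}$. For an index $i$ that contributes to the sum, $S_y=T_i$ on an interval of $y$'s of length $w_i(z)$. These intervals are disjoint and lie in $[0,\ell+1]$. So the sum is at most $\int_0^{\ell+1}\Delta(z,S_y)\,dy$. Each $S_y$ is a stopping time, and (A.1) and (A.2) give

$$E[\Delta(\xi_\rho,\rho);\rho\le t]\le2(Nt+1)e^{-Nt/8}. \tag{A.3}$$

*Step 3: growth of $\Lambda$.* Represent the coins by uniform variables $U_i$, so that $i$ is accepted when $U_i<w_i(\xi_{T_i-})$. Condition only on the walk's own history up to time $s$, that is, on its accepted indices, their times and its positions.

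The points $(T_i,U_i)$ of the unaccepted indices are then independent. Each is uniform on the part of the unit square that this history has not excluded, and that part contains $(s,1]\times[0,1]$. In this smaller filtration, every unaccepted index $i$ is therefore accepted at rate at least $w_i(\xi_s)$.

As long as $\Lambda_s(z)<\ell\le N/2$,

$$\sum_{i\text{ unaccepted}}w_i(\xi_s)\big(1-e^{-w_i(z)}\big)\ge\frac12\sum_{i\text{ unaccepted}}w_i(\xi_s)w_i(z)\ge\frac{N-\Lambda_s(z)}2\ge\frac N4.$$

So $E[e^{-\Lambda_s(z)};\Lambda_s(z)<\ell]$ decays at rate at least $N/4$. Consequently, for every $z$,

$$Ee^{-\min(\Lambda_t(z),\ell)}\le e^{-Nt/4}+e^{-\ell}\le2e^{-Nt/4}. \tag{A.4}$$

*Step 4: a mark occurs early.* Given the past and the acceptance of $i$, the step is marked with probability $H_i=F(w_i1\{\Lambda_{T_i-}<\ell\})$. Let $H$ be the sum of the $H_i$ over the indices accepted by time $t$. Since $(1-H_i)e^{H_i}\le1$, successive conditioning gives $E[e^H;\rho>t]\le1$. Moreover,

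$$H\ge\int\min(\Lambda_t,\ell)\,dF.$$

The Cauchy–Schwarz inequality, Jensen's inequality and (A.4) now yield

$$P(\rho>t)\le(Ee^{-H})^{1/2}\le2e^{-Nt/8}. \tag{A.5}$$

Finally, apply the strong Markov property at $\rho$, given $T$. Further steps cannot increase the distance to $F$, so

$$E\|\delta_xK_{0,2t}-F\|_{TV}\le P(\rho>t)+E[\Delta(\xi_\rho,\rho);\rho\le t]\le(2Nt+4)e^{-Nt/8},$$

by (A.3) and (A.5). □

## Appendix B. Proof of Theorem 3

We first show that the pilot walks end near $F$. Dimension-free estimates of a similar kind are known for randomly ordered relaxation methods (Oswald and Zhou, 2017).

**LEMMA 4.** *Suppose that $\sum_i\langle h,A_ih\rangle\ge\lambda\|h\|^2$ for all centered $h$. For a fixed centered $h$, let $h_t$ be the result of applying the $K_i$ with $T_i\le t$ in order of arrival. Then $E\|h_t\|^2\le4\|h\|^2/(\lambda t)$.*

PROOF. Let $h_s^{(i)}$ be obtained by omitting $K_i$. By (2.3) and the independence of $T_i$ and $h^{(i)}$,

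$$\zeta:=E\sum_{T_i\le t}\|A_i^{1/2}h_{T_i-}\|^2=\int_0^t\sum_iE\|A_i^{1/2}h_s^{(i)}\|^2\,ds\le\|h\|^2.$$

The kernels are contractions, so $\|h_s-h_s^{(i)}\|\le1\{T_i\le s\}\|A_ih_{T_i-}\|$. For $s\le t$ it follows that

$$\lambda E\|h_t\|^2\le\lambda E\|h_s\|^2\le\sum_iE\|A_i^{1/2}h_s\|^2\le2\sum_iE\|A_i^{1/2}h_s^{(i)}\|^2+2\zeta.$$

Integrate over $s\le t$. □

PROOF OF THEOREM 3. In this proof $C$ depends only on $\alpha_0$. Center $g$ and write $\sigma=\sigma(g)$. We may assume $\gamma\ge4k^4/\alpha_0$, since otherwise the bound is trivial. From (5.1) and $0\le B_i\le1/\alpha_0$,

$$\|u\|^2\le\sigma^2/\gamma,\qquad\sum_i\|B_iu\|^2\le C\sigma^2. \tag{B.1}$$

The terms of $L(g)$ from outside the main group have total variance at most $\sigma^2/k+2k\|u\|^2/\alpha_0\le C\sigma^2/k$. It remains to compare $\bar F(g)$ with $L'$, the sum of the terms from the main group.

*The pilot points.* Since $W_i\operatorname{Var}_i(h)\le\operatorname{Var}_F(h)$, Lemma 4 applies to the indices $i>2k$, with $c_i=1$ and $\lambda=\alpha_0\gamma-2k\ge\alpha_0\gamma/2$. Take $h=w_j/W_j-1$ and $t=1/(2k^2)$. Given the groups and their orders, the law of $Z_j$ is then at expected total variation distance at most $Ck/\sqrt\gamma$ from $F$.

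Given the groups and orders, the $Z_j$ are independent of one another and of the main observations. Outside an event of probability $Ck^2/\sqrt\gamma$, we may therefore replace them by independent points with law $F$ that are independent of the groups and the main observations. We make this replacement.

*The backward equation.* Put $\varepsilon=1/k$, $\eta=\alpha_0/k$, $p=1-1/k$ and $\theta_i=W_i/\hat W_i$. Then $\alpha_0\le\theta_i\le1/\alpha_0$ and $E(\theta_i-1)^2\le C/k$. On the main group $A_i=\eta\theta_iB_i$.

Condition on the groups and on $Z_{k+1},\dots,Z_{2k}$. The process $\psi_t=\varphi_t-u/\eta$ satisfies the hypotheses of Lemma 2, with $\psi_1=-u/\eta$ and, on the main group,

$$e_i=\theta_iB_iu,\qquad f_i=(p^{-1}-\theta_i)(\eta\theta_i)^{-1/2}B_i^{1/2}u.$$

For other indices $e_i=f_i=0$, and

$$r=\sum_{i\le2k}B_iu+\sum_{i>2k}\big(1-p^{-1}1\{i\text{ is in the main group}\}\big)B_iu.$$

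Take $v=\sum\|f_i\|^2$. By (B.1) and the bounds on $\theta_i$, each of $\|\psi_1\|^2$, $D^2$, $v$ and $\|r\|^2$ has expectation at most $C\sigma^2$. Since $\varepsilon\le\frac12$, (2.6) gives

$$m_t+\tfrac12z_t\le\|\psi_1\|^2+2D^2+2v+C\sqrt M\,(\|r\|+D+\sqrt v).$$

Taking the supremum over $t$ bounds $M$, and hence $z_0$, by $C(\|\psi_1\|^2+D^2+v+\|r\|^2)$. Removing the conditioning,

$$E\|\varphi_0\|^2+E\sum_i\langle\psi_{T_i},A_i\psi_{T_i}\rangle\le C\sigma^2. \tag{B.2}$$

*The remainder.* By (2.4), with sums over the main group,

$$\bar F(g)-L'=\mu_0(\varphi_0)+\sum_i\mu_{T_i-}(a_i)\{\psi_{T_i}(Y_i)-F_i(\psi_{T_i})\}+\sum_i\Big\{\frac{\theta_i\mu_{T_i-}(w_i)}{W_i}-1\Big\}\{u(Y_i)-F_i(u)\}.$$

The function $\varphi_0$ is centered, so the first term has mean square $E\|\varphi_0\|^2/k$. Since now $\nu_t=F$, the second has mean square at most $\varepsilon E\sum\langle\psi_{T_i},A_i\psi_{T_i}\rangle$, as in (2.5). By (B.2), both are at most $C\sigma^2/k$.

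For the third term, fix a centered $h$ and a time $t$, and repeat the proof of Lemma 1 with $\phi_s=K_{s,t}h$ in place of $\varphi_s$. Conditionally on $T$, the groups and the $\theta_i$, (2.3) gives

$$E\mu_t(h)^2\le k^{-1}\|\phi_0\|^2+\varepsilon\sum_{T_j\le t}\langle\phi_{T_j},A_j\phi_{T_j}\rangle\le\|h\|^2/k.$$

Take $h=w_i-W_i$ and $t$ just before $T_i$. Each coefficient in the third term then has mean square at most $C/k$. Its summands are martingale differences, so its mean square is at most $(C/k)\sum\operatorname{Var}_i(u)=C\sigma^2/k$. Chebyshev's inequality completes the proof. □
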